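# Low Average Rank Tensors Are Low Tubal Rank Plus Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Robust Principal Component Analysis (TRPCA) involves two ranks. Its convex program relaxes the average rank, while its recovery guarantee assumes low tubal rank. The two can differ by a factor as large as the number of frontal slices. In this paper, we ask whether they still define different models once sparse errors of arbitrary magnitude are allowed. We prove that for every $\varepsilon>0$ there is $c>0$ such that, for large $n$, any $n\times n\times n$ tensor of average rank $r$ has tubal rank at most $n^{1-c}$ after at most $rn^{\varepsilon}$ of its frontal slices are changed. This number of slices is optimal up to a factor of order $n^\varepsilon$. We also treat long tensors with slices of fixed size, and show that Tao's uncertainty principle for prime lengths does not extend from tubes to tensors. Finally, for a static color video with a prime number $N$ of frames, $\Theta(\sqrt N)$ changed frames are necessary and sufficient to reach tubal rank one.

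## 1 Introduction

Robust PCA [2] models a data matrix as a low-rank matrix plus sparse errors of arbitrary magnitude. Lu, Feng, Chen, Liu, Lin and Yan [1] extended this model to 3-way tensors through the t-product [3]. Given $\mathcal X\in\mathbb R^{n_1\times n_2\times N}$, they solve

$$\min_{\mathcal L,\mathcal E}\ \|\mathcal L\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal X=\mathcal L+\mathcal E. \tag{1}$$

Two ranks stand behind (1). A Fourier transform along the third mode turns a tensor into $N$ matrices. The *tubal rank* [4] is the largest of their ranks, and the *average rank* [1] is the mean. The norm $\|\cdot\|_*$ is the convex envelope of the average rank on the spectral unit ball, but the recovery theorem of [1] is stated for the tubal rank. We always have

$$\operatorname{rank}_a(\mathcal A)\le \operatorname{rank}_t(\mathcal A)\le N\operatorname{rank}_a(\mathcal A), \tag{2}$$

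and a video of a motionless scene attains the upper bound. Later works compare these ranks with other tensor ranks [5] and study how unequal slice ranks affect optimization [6]. To our knowledge, none compares them *up to sparse errors*, which is how they are used in TRPCA.

This suggests the following question: **is every tensor of low average rank the sum of a tensor of low tubal rank and a sparse tensor?**

One might expect a negative answer. A tensor of low average rank has only a few Fourier slices of high rank, and interpolation gives a sparse tensor that cancels them. However, that tensor spreads over the remaining frequencies and may raise the rank at all of them. For a single tube of prime length, Tao's uncertainty principle [7] shows that such spreading cannot be avoided. We show that the answer is nevertheless positive over a wide range of shapes. The correction still spreads, but it can be arranged to have low rank wherever it is unwanted.

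The number of entries that must be changed to lower the rank of a matrix is its rigidity [8]. The closest results to ours are the non-rigidity theorems for Walsh–Hadamard matrices [9], circulant matrices [10] and Kronecker products [11], [12]. They do not answer our question. For example, the summands in [10] need not be circulant, so they do not correspond to tensors. In fact, a generic tensor is not low tubal rank plus sparse (Theorem 4.3).

Our contributions are the following.

1. We show that any filter, applied to enough channels in parallel, differs by a tensor of low tubal rank from a tensor with very few nonzero frontal slices.
2. We use this to convert low average rank into low tubal rank with a nearly optimal number of changes. The result covers all large $N\le\min(n_1,n_2)$, and a second version covers slices of fixed size.
3. We construct sparse tensors of prime length whose average rank is an arbitrarily small fraction of their tubal rank. For static videos, we give lower bounds and determine the order of the cost of reaching tubal rank one.

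Section 2 fixes the notation. Section 3 presents the approximation of filters, and Section 4 gives the main results. Section 5 treats static backgrounds, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Notations and Preliminaries

### 2.1 Notations

All tensors are real and, unless stated otherwise, of size $n_1\times n_2\times N$. We put $n=\min(n_1,n_2)$. We write $\|\mathcal A\|_0$ for the number of nonzero entries and $\|\mathcal A\|_1$ for the sum of their absolute values. The number of nonzero frontal slices is $s(\mathcal A)$, so $\|\mathcal A\|_0\le n_1n_2\,s(\mathcal A)$. The group of $N$-th roots of unity is $\mu_N$, and $\omega=e^{-2\pi\sqrt{-1}/N}$.

### 2.2 Tensors as Polynomial Matrices

We identify a tensor with frontal slices $A^{(1)},\dots,A^{(N)}$ with

$$A(z)=\sum_{e=0}^{N-1}A^{(e+1)}z^e \pmod{z^N-1}.$$

The t-product becomes the product of polynomial matrices, and the Fourier slices are the values $A(\zeta)$ for $\zeta\in\mu_N$.

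**Definition 2.1 (Tubal rank and average rank)** [4], [1].

$$\operatorname{rank}_t(\mathcal A)=\max_{\zeta\in\mu_N}\operatorname{rank}A(\zeta),\qquad \operatorname{rank}_a(\mathcal A)=\frac1N\sum_{\zeta\in\mu_N}\operatorname{rank}A(\zeta).$$

For a polynomial matrix $P(z)$ of any degree, $s(P)$ is the number of powers of $z$ with a nonzero coefficient. Then $s(PQ)\le s(P)s(Q)$, and reduction modulo $z^N-1$ does not increase $s$.

The argument of Donoho and Stark [13] extends directly to tensors.

**Lemma 2.1.** *Let $s=s(\mathcal E)$. For every integer $t$,*

$$\operatorname{rank}_t(\mathcal E)\le\sum_{i=1}^s\operatorname{rank}E(\omega^{t+i}).$$

*Consequently, $\operatorname{rank}_t(\mathcal E)\le s(\mathcal E)\operatorname{rank}_a(\mathcal E)$.*

*Proof.* Let $\Omega$ be the set of exponents in $E(z)$. The matrix $(\omega^{(t+i)e})_{1\le i\le s,\,e\in\Omega}$ is a Vandermonde matrix with distinct nodes times an invertible diagonal matrix. Hence every coefficient of $E$, and so every Fourier slice, is a linear combination of $E(\omega^{t+1}),\dots,E(\omega^{t+s})$. This gives the first claim. Averaging over $t$ gives the second. ∎

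## 3 Sparse Approximation of Filters

A scalar polynomial $\varphi(z)$ acts on tubes as a filter, and $\varphi(z)I_\nu$ applies it to $\nu$ channels. In this section, we approximate $\varphi(z)I_\nu$ by a polynomial matrix with few terms, measuring the error by its rank. We begin with several variables.

**Definition 3.1 (Width).** The width of a polynomial matrix in $x_1,\dots,x_\ell$ is the largest number of distinct variables in any one of its monomials.

**Theorem 3.1.** *Let $\ell\ge1$ and $q\ge2$ be integers, and let $0<\eta\le1/12$. Put $d=2q\lceil\eta^{-2}\rceil$ and $\nu=(d-q)^\ell$. Let $f(x_1,\dots,x_\ell)$ be a real polynomial of degree less than $q$ in each variable. Then there is a real $\nu\times\nu$ polynomial matrix $P$, of width at most $12\eta\ell$ and degree less than $6d$ in each variable, such that*

$$\operatorname{rank}\big(f(x)I_\nu-P(x)\big)\le 24\,\ell q\,e^{-\eta^2\ell}\,\nu\qquad\text{for all }x\in\mathbb C^\ell. \tag{3}$$

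The proof has three steps, each adapting a known idea.

- We recover $f(x)$ from the values $f(x+iy)$ along a line. This is the random self-reduction of polynomials [14], which also underlies the catalytic algorithm of Cook and Mertz [15]. As an operator on polynomials in $y$, multiplication by $f(x+iy)$ depends on $x$ only through translations.
- We factor a translation into three shears. This is a hyperbolic version of Paeth's factorization of a rotation [16].
- We delete the atypical rows and columns from a Kronecker product of shears, following the non-rigidity arguments of [9], [11], [12]. What remains has small width.

Substituting powers of $z$ for the variables turns small width into sparsity.

**Theorem 3.2.** *For every $\gamma\in(0,1)$ there are $\kappa>0$ and $C\ge1$ with the following property. For each integer $M\ge2$ there is $\nu\le CM^{1+\gamma}$ such that every real polynomial $\varphi$ of degree less than $M$ admits a real $\nu\times\nu$ polynomial matrix $P$ with*

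$$s(P)\le CM^\gamma,\qquad \operatorname{rank}\big(\varphi(z)I_\nu-P(z)\big)\le CM^{-\kappa}\nu\quad\text{for all }z\in\mathbb C.$$

Note that the $M$ coefficients of $\varphi$ are arbitrary.

## 4 From Average Rank to Tubal Rank

### 4.1 Main Results

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $\mathcal A\in\mathbb R^{n_1\times n_2\times N}$ and*

$$s_0=\frac{\operatorname{rank}_a(\mathcal A)}{n}\,N^{1+\varepsilon}.$$

*Suppose that $N\le n$ or $s_0\le n$. Then $\mathcal A=\mathcal L+\mathcal E$ with*

$$\operatorname{rank}_t(\mathcal L)\le nN^{-c}\qquad\text{and}\qquad s(\mathcal E)\le s_0. \tag{4}$$

No incoherence or randomness is assumed. When the average rank is very small, the slice size need not grow with $N$ at all.

**Theorem 4.2.** *For all $\varepsilon,\delta\in(0,1)$ there are $\alpha>0$, $n_0$ and $N_0$ such that the following holds for $n\ge n_0$ and $N\ge N_0$. If $\operatorname{rank}_a(\mathcal A)\le nN^{\alpha-1}$, then $\mathcal A=\mathcal L+\mathcal E$ with*

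$$\operatorname{rank}_t(\mathcal L)\le\delta n\qquad\text{and}\qquad s(\mathcal E)\le N^\varepsilon.$$

A dimension count in the style of [8] shows that the number of changes in (4) is nearly optimal, even if the changed entries may be placed anywhere.

**Theorem 4.3.** *Let $S\subseteq\mu_N$ be closed under conjugation, let $m=|S|$, and let $0\le k<n$ be an integer. For almost every $\mathcal A$ whose Fourier slices vanish outside $S$, every $\mathcal E$ with $\operatorname{rank}_t(\mathcal A-\mathcal E)\le k$ satisfies*

$$\|\mathcal E\|_0\ge m(n_1-k)(n_2-k),\qquad s(\mathcal E)\ge\Big(1-\frac kn\Big)^2\,\frac{\operatorname{rank}_a(\mathcal A)}{n}\,N.$$

*Proof.* The conjugate-symmetric families $(X_\zeta)_{\zeta\in S}$ of $n_1\times n_2$ matrices form a real vector space of dimension $mn_1n_2$. Those with all ranks at most $k$ form a semialgebraic set of dimension $mk(n_1+n_2-k)$. Adding the Fourier slices of a tensor with a prescribed support of size $t$ increases the dimension by at most $t$. If $t<m(n_1-k)(n_2-k)$, the resulting set has measure zero. There are finitely many supports, so the first bound follows. The second follows from the first and $\operatorname{rank}_a(\mathcal A)\le mn/N$. ∎

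The rank bound in (4) also has the right form, since Theorem 5.1(a) below forces $c\le\varepsilon$.

For cubic tensors, applying Theorem 4.1 to the low-rank component gives the answer to our question.

**Corollary 4.4.** *Let $\varepsilon,c,N_0$ be as in Theorem 4.1, and let $n\ge N_0$. If $\mathcal X=\mathcal L+\mathcal E\in\mathbb R^{n\times n\times n}$, then also $\mathcal X=\mathcal L'+\mathcal E'$ with*

$$\operatorname{rank}_t(\mathcal L')\le n^{1-c},\qquad \|\mathcal E'\|_0\le\|\mathcal E\|_0+\operatorname{rank}_a(\mathcal L)\,n^{2+\varepsilon}.$$

Call a sequence of cubic tensors *low rank plus sparse* if, for some $\beta>0$, its members have rank $O(n^{1-\beta})$ after $O(n^{3-\beta})$ entries are changed. By (2) and Corollary 4.4 with $\varepsilon<\beta$, the average rank and the tubal rank define the same class of sequences.

### 4.2 Uncertainty Principles

Tao's theorem [7] states that if $N$ is prime, a nonzero vector in $\mathbb C^N$ with $s$ nonzero entries has at least $N+1-s$ nonzero Fourier coefficients. If all frontal slices of $\mathcal E$ are diagonal, we can apply it tube by tube and obtain

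$$\operatorname{rank}_a(\mathcal E)\ge\Big(1-\frac{s(\mathcal E)}N\Big)\operatorname{rank}_t(\mathcal E). \tag{5}$$

This is far stronger than Lemma 2.1. For general tensors it fails, even after the right-hand side is multiplied by any positive constant.

**Corollary 4.5.** *For all $\varepsilon,\delta\in(0,1)$ there is $n$ such that, for every large $N$, prime or not, some $\mathcal E\in\mathbb R^{n\times n\times N}$ satisfies*

$$s(\mathcal E)\le N^\varepsilon,\qquad\operatorname{rank}_t(\mathcal E)\ge(1-\delta)n,\qquad\operatorname{rank}_a(\mathcal E)\le2\delta n.$$

*Proof.* Apply Theorem 4.2 to the tensor whose frontal slices all equal $I_n$. Its Fourier slices are $NI_n$ at $\zeta=1$ and zero elsewhere. Hence $\operatorname{rank}E(1)\ge(1-\delta)n$, and $\operatorname{rank}E(\zeta)\le\delta n$ for $\zeta\ne1$. Take $N\ge1/\delta$. ∎

The freedom in the magnitudes is essential here. Sign tensors, such as the synthetic errors in [1], cannot behave in this way.

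**Proposition 4.6.** *Let $N$ be prime and $\delta<1-1/N$. If $\mathcal E$ has integer entries, tubal rank $r\ge1$ and average rank at most $\delta r$, then $\|\mathcal E\|_1\ge rN^{1-\delta}$.*

*Proof.* The matrices $E(\zeta)$ with $\zeta\neq1$ are Galois conjugate, so they have a common rank $k$. The bound on $\delta$ forces $k<r$. Thus $\operatorname{rank}E(1)=r$ and $k\le\operatorname{rank}_a(\mathcal E)\le\delta r$.

Each minor of $E(z)$ of order $k+1$ vanishes at $\omega$, so it is divisible by $1+z+\dots+z^{N-1}$ in $\mathbb Z[z]$. Hence $E(1)$ has rank at most $k$ modulo $N$. By the Smith normal form, a nonzero minor of $E(1)$ of order $r$ is divisible by $N^{r-k}$. Its absolute value is at most the product of the $\ell_1$-norms of its rows, which is at most $(\|\mathcal E\|_1/r)^r$. ∎

## 5 Application to Background Modeling

We call a tensor *static* if all its frontal slices, or frames, equal one matrix $B$. Its tubal rank is $\rho=\operatorname{rank}B$ and its average rank is $\rho/N$, so it is an extreme case of (2).

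One changed frame gives tubal rank at most $\lceil\rho/2\rceil$. Indeed, write $NB=B_1+B_2$ with both ranks at most $\lceil\rho/2\rceil$, and subtract $B_1$ from the first frame. Below $\rho/2$, the cost grows with $N$.

**Theorem 5.1.** *Let $\mathcal A$ be static with frames of rank $\rho\ge1$. Let $k\ge 0$ be an integer, suppose that $\operatorname{rank}_t(\mathcal A-\mathcal E)\le k$, and put $s=s(\mathcal E)$.*

*(a) If $s<N$, then $k(s+1)\ge\rho$.*

*(b) If $2k<\rho$, then $s\ge N^{1/(k+1)}$.*

*(c) If $3k\le\rho$, then $s\ge\log_9N$.*

Part (c) does not depend on the frame size. It shows that the factor $N^\varepsilon$ in Theorem 4.1 cannot be replaced by a constant. Part (b) has the right order in $N$ when $k=1$.

**Theorem 5.2.** *Let $N$ be prime. Every static tensor can be written as $\mathcal L+\mathcal E$ with $\operatorname{rank}_t(\mathcal L)\le1$ and $s(\mathcal E)\le6n^5\sqrt N$.*

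In [1], a color video with $N$ frames is arranged as a tensor of size $(\text{pixels})\times3\times N$. A static background with linearly independent color channels has $\rho=n=3$. One changed frame lowers its tubal rank to two. For prime $N$, lowering it to one takes $\Theta(\sqrt N)$ frames, whatever the resolution. Table 1 summarizes the general picture.

**Table 1.** Frames that must be changed in a static tensor with $\rho=n$.

| Target tubal rank | Number of frames | Conditions |
|---|---|---|
| $\lceil n/2\rceil$ | at most $1$ | none |
| $\delta n$, with $0<\delta\le1/3$ | between $\log_9N$ and $N^\varepsilon$ | $n,N$ large in terms of $\varepsilon,\delta$ |
| $1$ | $\Theta(\sqrt N)$ | $n\ge3$ fixed, $N$ prime |
| $0$ | $N$ | none |

## 6 Conclusions and Future Work

We compared the two ranks behind TRPCA in the presence of sparse errors. For cubic tensors, they define the same low rank plus sparse model at the level of power savings, and our conversion changes a nearly optimal number of entries. The same construction shows that the uncertainty principle for prime lengths does not extend to the average rank.

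These results are structural. The constants in Theorems 4.1 and 4.2 are poor. The errors we construct are large and lie in selected frames, so they fall outside the random-support model of [1], and we do not claim that program (1) finds them.

Three questions remain open. The first is whether the shape condition in Theorem 4.1 can be removed. The second is the best dependence of $c$ on $\varepsilon$. The third is whether the exponent $1/(k+1)$ in Theorem 5.1(b) is attained for $k\ge2$.

# Appendix

Appendix A states three lemmas. Appendices B, C and D prove the remaining theorems of Sections 3, 4 and 5. Appendix E proves the lemmas.

## A Preliminaries

Transposing every frontal slice preserves both ranks and $s(\cdot)$, so we assume $n=n_1$. Replacing one factor at a time gives

$$\operatorname{rank}(X_1\cdots X_h-Y_1\cdots Y_h)\le\sum_{j=1}^h\operatorname{rank}(X_j-Y_j). \tag{6}$$

Let $V_d$ be the space of polynomials in $y_1,\dots,y_\ell$ of degree less than $d$ in each variable, with the monomial basis. Let $T(x)$ be the matrix of the translation $g(y)\mapsto g(y+x)$ on $V_d$.

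**Lemma A.1.** *Let $d$ be even and $\eta>0$. There is a real polynomial matrix $\widetilde T(x)$, of width at most $6\eta\ell$ and degree less than $3d$ in each variable, such that*

$$\operatorname{rank}\big(T(x)-\widetilde T(x)\big)\le12\,e^{-2\eta^2\ell}d^\ell\qquad\text{for all }x\in\mathbb C^\ell.$$

The next lemma builds a band-pass filter from a bounded number of short factors.

**Lemma A.2.** *Fix an integer $h\ge2$, and let $N$ be sufficiently large in terms of $h$. Let $S\subseteq\mu_N$ be closed under conjugation, with $m=|S|\ge1$. There are real polynomials $\varphi_1,\dots,\varphi_{2h}$ of degree less than $mN^{2/h}$ and positive integers $e_1,\dots,e_{2h}$ such that*

$$g(z)=\prod_{j=1}^{h}\varphi_j(z^{e_j})-\prod_{j=h+1}^{2h}\varphi_j(z^{e_j}) \tag{7}$$

*is nonzero at every point of $S$ and vanishes on $\mu_N\setminus S$.*

The last lemma turns an approximation of such a filter into a decomposition. For a real number $k>0$, define the set of heavy frequencies

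$$S=\{\zeta\in\mu_N:\operatorname{rank}A(\zeta)>k\},\qquad m=|S|\le\frac{N\operatorname{rank}_a(\mathcal A)}{k}. \tag{8}$$

This set is closed under conjugation because $\mathcal A$ is real.

**Lemma A.3.** *Let $S$ in (8) be nonempty. Let $g$ be a real polynomial that is nonzero at every point of $S$ and vanishes on $\mu_N\setminus S$. Let $P$ be a real $\nu\times\nu$ polynomial matrix with $\operatorname{rank}(g(\zeta)I_\nu-P(\zeta))\le\beta\nu$ for all $\zeta\in\mu_N$. Then some real tensor $\mathcal E$ satisfies*

$$s(\mathcal E)\le m\,s(P),\qquad\operatorname{rank}_t(\mathcal A-\mathcal E)\le k+\beta n+\nu.$$

## B Proofs of Theorem 3.1 and Theorem 3.2

### B.1 Proof of Theorem 3.1

The polynomial $t\mapsto f(x+ty)$ has degree less than $\ell q$, so its finite difference of order $\ell q$ vanishes. This gives

$$f(x)=\sum_{i=1}^{\ell q}c_i\,f(x+iy),\qquad c_i=(-1)^{i-1}\binom{\ell q}{i}. \tag{9}$$

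Let $J:V_{d-q}\to V_d$ be the inclusion, so that $J^\top J=I_\nu$. Let $M_i$ be the operator on $V_d$ that multiplies by $f(iy)$ and then discards all monomials outside $V_d$. It is a real matrix that does not depend on $x$.

Take $g\in V_{d-q}$. Its translate $g(y-x/i)$ also lies in $V_{d-q}$, so $M_i$ discards nothing when applied to it. Therefore

$$T(x/i)\,M_i\,T(-x/i)\,g=f(x+iy)\,g(y).$$

Together with (9), this yields the exact identity

$$f(x)I_\nu=\sum_{i=1}^{\ell q}c_i\,J^\top T(x/i)\,M_i\,T(-x/i)\,J. \tag{10}$$

Define $P(x)$ by replacing $T$ with $\widetilde T$ on the right of (10). By Lemma A.1, $P$ has width at most $12\eta\ell$ and degree less than $6d$ in each variable. By (6),

$$\operatorname{rank}\big(f(x)I_\nu-P(x)\big)\le24\,\ell q\,e^{-2\eta^2\ell}d^\ell.$$

Finally, $d/(d-q)=1+1/(2\lceil\eta^{-2}\rceil-1)\le e^{\eta^2}$. Hence $d^\ell\le e^{\eta^2\ell}\nu$, which gives (3). ∎

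### B.2 Proof of Theorem 3.2

Put $\eta=\gamma/24$ and $\theta=12\eta=\gamma/2$. The ratio $d/q$ in Theorem 3.1 depends only on $\gamma$. We can therefore fix $q=q(\gamma)$ so large that $6ed/\theta\le q^{1+\gamma}$.

Let $\ell=\lceil\log_qM\rceil$. Expanding the exponents of $\varphi$ in base $q$ gives

$$\varphi(z)=f\big(z,z^q,\dots,z^{q^{\ell-1}}\big),$$

where $f$ has degree less than $q$ in each variable. Apply Theorem 3.1 to $f$, and make the same substitution in $P$.

The size $\nu$ does not depend on $\varphi$ and satisfies $\nu\le d^\ell\le(qM)^{1+\gamma}$. There are at most $(e/\theta)^{\theta\ell}$ sets of at most $\theta\ell$ variables. Counting monomials gives

$$s(P)\le(6ed/\theta)^{\theta\ell}\le q^{\gamma\ell}\le(qM)^\gamma.$$

The relative rank error is at most

$$24\ell q\,e^{-\eta^2\ell}\le Ce^{-\eta^2\ell/2}\le CM^{-\kappa},\qquad\kappa=\frac{\eta^2}{2\ln q},$$

where $C$ depends only on $\gamma$. Enlarging $C$ to at least $q^{1+\gamma}$ completes the proof. ∎

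## C Proofs of Theorem 4.1 and Theorem 4.2

### C.1 Proof of Theorem 4.1

If $s_0\ge N$, take $\mathcal E=\mathcal A$. Otherwise, the hypothesis gives $s_0\le\min(n,N)$.

**Step 1. Parameters.** Put $h=\lceil8/\varepsilon\rceil$ and $\gamma=\varepsilon/(4h)$. Take $\kappa$ and $C$ from Theorem 3.2, and set

$$c=\frac{\varepsilon}{8}\min(1,\kappa).$$

All these constants depend only on $\varepsilon$. Define $S$ by (8) with $k=nN^{-c}/2$. Then $m\le2s_0N^{c-\varepsilon}$. If $m=0$, take $\mathcal E=0$. Otherwise let $M=\lceil mN^{\varepsilon/4}\rceil$. For large $N$,

$$N^{\varepsilon/4}\le M\le4s_0N^{c-3\varepsilon/4}\le N. \tag{11}$$

**Step 2. The filter.** Take $g$ from Lemma A.2. Since $2/h\le\varepsilon/4$, each $\varphi_j$ has degree less than $M$. Theorem 3.2 gives approximations $P_j$ of $\varphi_jI_\nu$, all of the same size $\nu$. Define

$$P(z)=\prod_{j=1}^{h}P_j(z^{e_j})-\prod_{j=h+1}^{2h}P_j(z^{e_j}).$$

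By (6) and (11), $P$ satisfies the hypothesis of Lemma A.3 with

$$\beta=2hCM^{-\kappa}\le2hCN^{-2c}.$$

Using (11), $s_0\le n$ and $c+\gamma\le\varepsilon/4$, we also have

$$s(P)\le2C^hM^{\gamma h}\le2C^hN^{\varepsilon/4},\qquad \nu\le CMN^\gamma\le4CnN^{-\varepsilon/2}.$$

**Step 3. The decomposition.** Lemma A.3 now gives $\mathcal E$ with

$$s(\mathcal E)\le4C^hN^{c-3\varepsilon/4}s_0,\qquad \operatorname{rank}_t(\mathcal A-\mathcal E)\le n\Big(\tfrac12N^{-c}+2hCN^{-2c}+4CN^{-\varepsilon/2}\Big).$$

For $N\ge N_0(\varepsilon)$, these bounds imply (4). ∎

### C.2 Proof of Theorem 4.2

Here we apply Theorem 3.1 to the outer formula in (7), which has a fixed number of variables.

Put $\eta=\varepsilon/144$. Choose an integer $h\ge4/\varepsilon$ with $96he^{-2\eta^2h}\le\delta/3$. Apply Theorem 3.1 with $q=2$, $\ell=2h$ and

$$f=x_1\cdots x_h-x_{h+1}\cdots x_{2h}.$$

We obtain a $\nu\times\nu$ matrix $P_0(x)$ of width at most $\varepsilon h/6$ and relative rank error at most $\delta/3$. The numbers $h,d,\nu$ depend only on $\varepsilon$ and $\delta$. Set $\alpha=1/(2h)$ and $n_0=\lceil3\nu/\delta\rceil$.

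Define $S$ by (8) with $k=\delta n/3$. Then $m\le3N^\alpha/\delta\le N^{1/h}$ for large $N$. If $m=0$, take $\mathcal E=0$. Otherwise take $g$ from Lemma A.2, so that each $\varphi_j$ has degree less than $N^{3/h}$. Put

$$P(z)=P_0\big(\varphi_1(z^{e_1}),\dots,\varphi_{2h}(z^{e_{2h}})\big).$$

This matrix satisfies the hypothesis of Lemma A.3 with $\beta=\delta/3$.

Fix a set $U$ of at most $\varepsilon h/6$ variables. After substitution, the monomials of $P_0$ in these variables produce only exponents of the form $\sum_{j\in U}e_ji_j$. Each $i_j$ is a nonnegative integer of size at most $(6d-1)N^{3/h}$. Summing over $U$ gives

$$s(P)\le2^{2h}\big(6dN^{3/h}\big)^{\varepsilon h/6}=C'N^{\varepsilon/2},$$

where $C'$ depends only on $\varepsilon$ and $\delta$. Lemma A.3 yields $s(\mathcal E)\le C'N^{3\varepsilon/4}\le N^\varepsilon$ for large $N$, and

$$\operatorname{rank}_t(\mathcal A-\mathcal E)\le\frac{\delta n}3+\frac{\delta n}3+\nu\le\delta n.\qquad∎$$

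## D Proofs of Theorem 5.1 and Theorem 5.2

### D.1 Proof of Theorem 5.1

We have $A(1)=NB$ and $A(\zeta)=0$ for $\zeta\ne1$. Hence

$$r:=\operatorname{rank}E(1)\ge\rho-k,\qquad\operatorname{rank}E(\zeta)\le k\quad(\zeta\in\mu_N,\ \zeta\ne1).$$

Write $E(z)=\sum_{e\in\Omega}E_ez^e$, where $|\Omega|=s$.

**Proof of (a).** Since $s<N$, none of $\omega,\dots,\omega^s$ equals $1$. Lemma 2.1 with $t=0$ gives $\rho-k\le sk$.

**Proof of (b).** Since $r\ge k+1$, some minor of $E(z)$ of order $k+1$ is nonzero at $1$. It vanishes on the rest of $\mu_N$. Modulo $z^N-1$, it is therefore a nonzero multiple of $1+z+\dots+z^{N-1}$, which has $N$ terms. Each exponent in the minor is a sum of $k+1$ elements of $\Omega$, so $s^{k+1}\ge N$.

**Proof of (c).** Suppose that $9^s<N$. Divide the torus $(\mathbb R/\mathbb Z)^\Omega$ into $9^s$ boxes of side $1/9$. Two of the $N$ points $(ue/N)_{e\in\Omega}$, $0\le u<N$, lie in the same box. Taking their difference gives $1\le u<N$ and integers $e'\equiv ue\pmod N$ with $|e'|\le N/9$ for all $e\in\Omega$.

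Put $F(z)=\sum_eE_ez^{e'}$, so that $F(\zeta)=E(\zeta^u)$ on $\mu_N$. Choose a minor $\Delta$ of $F$ of order $r$ with $\Delta(1)\ne0$. Its exponents lie in $[-rN/9,rN/9]$, so it has at most $2rN/9$ zeros in $\mathbb C\setminus\{0\}$, counted with multiplicity.

On the other hand, $\zeta^u\ne1$ for at least $N/2$ points of $\mu_N$. At each of them the submatrix has corank at least $r-k$, so $\Delta$ vanishes to order at least $r-k$. Since $r\ge\rho-k\ge2k$, this gives at least $rN/4$ zeros. As $r\ge1$, we have a contradiction. ∎

### D.2 Proof of Theorem 5.2

If $N\le n$, take $\mathcal E=\mathcal A$. Otherwise let $u=\lceil\sqrt N\rceil$, and write $N=uv+w$ with $1\le v\le u$ and $0\le w<u$. Choose a set $U$ of $n$ integers $j\in[0,n]$ with $u-j\not\equiv0\pmod N$. Let $b_j$ be a positive inverse of $u-j$ modulo $N$.

For $1\le i\le n$ and $j\in U$, define

$$m_{ij}=(u-j)+i(w+vj),\qquad P_{ij}(z)=\Big(\sum_{t=0}^{m_{ij}-1}z^{b_jt}\Big)^{n-1}.$$

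Since $m_{ij}=u+iw+j(iv-1)$, we have $1\le m_{ij}\le3n^2u$. The entry $P_{ij}$ has at most $nm_{ij}$ terms, so $s(P)\le3n^5u\le6n^5\sqrt N$.

From $w\equiv-uv$ we get $m_{ij}\equiv(u-j)(1-iv)\pmod N$. For $\zeta\in\mu_N\setminus\{1\}$, summing the geometric series gives

$$P_{ij}(\zeta)=\Big(\frac{\zeta^{1-iv}-1}{\zeta^{b_j}-1}\Big)^{n-1}.$$

This is a function of $i$ times a function of $j$, so $\operatorname{rank}P(\zeta)\le1$.

At $z=1$ we have $P_{ij}(1)=(p_j+iq_j)^{n-1}$, where $p_j=u-j$ and $q_j=w+vj$. By the binomial theorem, $P(1)$ is the product of the three matrices

$$(i^t)_{i,t},\qquad \operatorname{diag}\Big(\tbinom{n-1}{t}\Big),\qquad (p_j^{\,n-1-t}q_j^{\,t})_{t,j},\qquad 0\le t<n.$$

The first two are invertible. The third is a homogeneous Vandermonde matrix, and it is invertible because $p_jq_{j'}-p_{j'}q_j=N(j'-j)\ne0$ for $j\ne j'$.

Now set $E(z)=P(z)P(1)^{-1}A(1)$ modulo $z^N-1$. Then $s(\mathcal E)\le s(P)$. The difference $A(\zeta)-E(\zeta)$ is zero at $\zeta=1$ and has rank at most one on the rest of $\mu_N$. ∎

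## E Proofs of the Lemmas

### E.1 Proof of Lemma A.1

**Step 1. Three shears.** First let $\ell=1$, and let $D$ be differentiation on $V_d$. Then $D^d=0$ and $T(x)=\exp(xD)$. Let $\Pi_0$ and $\Pi_1$ project onto the even and the odd monomials. Put

$$\tau=\tanh(xD/2),\qquad\sigma=\sinh(xD),\qquad\chi=\cosh(xD).$$

These are commuting real polynomial matrices of degree less than $d$ in $x$. They satisfy $I+\tau\sigma=\chi$ and $\tau(I+\chi)=\sigma$. The operators $\tau$ and $\sigma$ exchange even and odd polynomials, while $\chi$ preserves parity. We claim that

$$T(x)=(I+\tau\Pi_1)(I+\sigma\Pi_0)(I+\tau\Pi_1). \tag{12}$$

Apply the three factors from right to left. For even $g$, the successive images are

$$g,\qquad g+\sigma g,\qquad g+\sigma g+\tau\sigma g=(\chi+\sigma)g.$$

For odd $g$, they are

$$g+\tau g,\qquad\chi g+\tau g,\qquad\chi g+\tau g+\tau\chi g=(\chi+\sigma)g.$$

Since $\chi+\sigma=\exp(xD)$, this proves (12).

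**Step 2. Truncation.** For general $\ell$, we have $T(x)=\bigotimes_j\exp(x_jD)$. By (12), this is a product of three matrices of the form

$$R(x)=\bigotimes_{j=1}^\ell\big(I+H(x_j)\big),$$

where $H$ maps one parity class into the other and annihilates that other class.

Index the rows and columns of $R$ by $a,b\in\{0,\dots,d-1\}^\ell$, and let $o(a)$ count the odd coordinates of $a$. Since $H$ has zero diagonal,

$$R_{ab}(x)=\prod_{j:\,a_j\ne b_j}H_{a_jb_j}(x_j).$$

If this entry is nonzero, all coordinates in which $a$ and $b$ differ change parity in the same direction. The entry therefore involves at most $|o(a)-o(b)|$ variables.

Call $a$ atypical if $|o(a)-\ell/2|>\eta\ell$. Since $d$ is even, $o(a)$ is binomial with parameters $\ell$ and $1/2$ for a uniformly random $a$. By Hoeffding's inequality, at most $2e^{-2\eta^2\ell}d^\ell$ indices are atypical. Let $\widetilde R$ be $R$ with its atypical rows and columns set to zero. Then $\widetilde R$ has width at most $2\eta\ell$ and degree less than $d$ in each variable, and

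$$\operatorname{rank}\big(R(x)-\widetilde R(x)\big)\le4e^{-2\eta^2\ell}d^\ell\qquad\text{for all }x.$$

Let $\widetilde T$ be the product of the three truncated matrices. Widths and degrees are subadditive under products, and (6) gives the rank bound. ∎

### E.2 Proof of Lemma A.2

At most $\log_2N$ primes divide $N$. By Chebyshev's estimate, for large $N$ the number $K$ of primes up to $N^{2/h}$ that do not divide $N$ exceeds $hN^{1/h}$. Thus $\binom Kh\ge(K/h)^h>N$. By the pigeonhole principle, there are distinct integers $a\equiv a'\pmod N$, each a product of $h$ such primes.

As in Graeffe's root-powering method, define the real polynomials

$$Q_e(w)=\prod_{\xi\in S}(w-\xi^e),\qquad G_a(z)=\frac{Q_a(z^a)}{Q_1(z)}=\prod_{\xi\in S}\frac{z^a-\xi^a}{z-\xi}.$$

Write $a=p_1\cdots p_h$, and let $e_j=p_1\cdots p_{j-1}$. Then

$$\varphi_j(w)=\frac{Q_{e_jp_j}(w^{p_j})}{Q_{e_j}(w)}$$

is a real polynomial of degree $m(p_j-1)<mN^{2/h}$. The product $\prod_{j\le h}\varphi_j(z^{e_j})$ telescopes to $G_a(z)$. Factor $G_{a'}$ in the same way, and put $g=G_a-G_{a'}$. This has the form (7).

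If $\zeta\in\mu_N\setminus S$, then $Q_1(\zeta)\ne0$ and $Q_a(\zeta^a)=Q_{a'}(\zeta^{a'})$. Hence $g(\zeta)=0$. If $\zeta\in S$, then

$$G_a(\zeta)=a\cdot\zeta^{a-1}\prod_{\xi\in S\setminus\{\zeta\}}\frac{\zeta^a-\xi^a}{\zeta-\xi}.$$

The factor multiplying $a$ depends only on $a$ modulo $N$. It is nonzero because $\gcd(a,N)=1$. Thus $g(\zeta)$ equals $a-a'$ times a nonzero number, and so $g(\zeta)\neq0$. ∎

### E.3 Proof of Lemma A.3

Let $P'$ be the $n\times n$ block diagonal matrix consisting of $\lfloor n/\nu\rfloor$ copies of $P$ and one zero block of size less than $\nu$. Then

$$\operatorname{rank}\big(g(\zeta)I_n-P'(\zeta)\big)\le\beta n+\nu\qquad(\zeta\in\mu_N).$$

Let $W(z)$ be the $n_1\times n_2$ polynomial matrix of degree less than $m$ with $W(\zeta)=A(\zeta)/g(\zeta)$ on $S$. The data are conjugate-symmetric, so $W$ is real by uniqueness of interpolation.

Put $E=P'W$ modulo $z^N-1$. Then $s(\mathcal E)\le m\,s(P)$, and on $\mu_N$ we have

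$$A-E=(A-gW)+(gI_n-P')W.$$

The first term vanishes on $S$. Outside $S$, it equals $A(\zeta)$ and has rank at most $k$. The second term has rank at most $\beta n+\nu$ at every point of $\mu_N$. ∎
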